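# Inertial Projection Method for Variational Inequalities That Are Pseudomonotone in Unknown Variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the inertial projection and contraction method for solvable variational inequalities in Hilbert spaces. The mapping is uniformly continuous on bounded sets and demiclosed at zero, but it becomes pseudomonotone only after an unknown change of variables. This change is a strongly monotone, Lipschitz, sequentially weakly continuous gradient that preserves the convexity and the normal cones of the feasible set. Such problems need not be quasimonotone, and they may have no Minty or weak Minty solution. For linear changes of variables with condition number at most $Q$, we give an explicit bound on the relaxation parameter below which the unchanged method converges weakly, and we prove that the bound cannot be enlarged. The case $Q=1$ contains a theorem of Thong. For nonlinear changes of variables, a scalar rule that lowers the relaxation and line-search parameters gives weak convergence for every inertial factor in $[0,1)$, without any information about the change. In the linear case, Lipschitz continuity and strong pseudomonotonicity in the new variables give R-linear convergence strictly below the bound.

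**Keywords** Inertial method, projection and contraction method, variational inequality, change of variables, sharp parameter range

**MR(2010) Subject Classification** 47J20, 47J25, 47H05, 65K15

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F:H\to H$ is continuous. The variational inequality (VI) asks for $x^*\in C$ with

$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

Its solution set is written $\mathrm{Sol}(C,F)$.

The projection and contraction method of He [13] and Sun [22] follows a projected step by an explicit correction. Dong et al. [10] added an inertial term. The resulting iteration is

$$\begin{aligned}w_n&=s_n+\theta(s_n-s_{n-1}),& y_n&=P_C(w_n-\tau_nFw_n),\\ d_n&=w_n-y_n-\tau_n(Fw_n-Fy_n),& s_{n+1}&=w_n-\gamma\frac{\langle w_n-y_n,d_n\rangle}{\|d_n\|^2}d_n.\end{aligned}\tag{1.2}$$

Thong [23] chose $\tau_n$ by an Armijo search for the inequality $\tau_n\|Fw_n-Fy_n\|\le\mu\|w_n-y_n\|$, where $\mu\in(0,1)$. He assumed that (1.1) is solvable, that $F$ is pseudomonotone and uniformly continuous on bounded sets, and that $\|F(\cdot)\|$ is sequentially weakly lower semicontinuous on $C$. His main theorem [23, Theorem 3.7] gives weak convergence when

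$$0<\gamma<\Gamma(\theta):=\frac{2(1-\theta)^2}{1-\theta+2\theta^2}.$$

The same bound occurs for the relaxed inertial proximal method [3].

Pseudomonotonicity has been weakened in several ways. Quasimonotone mappings are treated in [15, 19], and in [25] without Lipschitz continuity. The papers [2, 5, 6, 26] do not assume quasimonotonicity. The convergence results in all these works rely on a *Minty solution*, that is, a point $x^*\in C$ with $\langle Fy,y-x^*\rangle\ge0$ for all $y\in C$. For Lipschitz mappings, [9, 20] allow a *weak Minty solution*. When $C=H$, this is a solution with $\langle Fy,y-x^*\rangle\ge-c\|Fy\|^2$ for all $y$, where $c$ must be sufficiently small.

These hypotheses depend on the variables in which the problem is written. For example, rescaling one player's payoff in a zero-sum game preserves the equilibria but can destroy the Minty property. This motivates the weighted monotonicity of Rosen [21] and Konnov [14]. We assume that $F\circ J^{-1}$ is pseudomonotone for some change of variables $J$ that is admissible in the sense of Definition 2.2. **The algorithm does not know $J$**, so its line search and its correction use the original inner product. We keep uniform continuity and a weaker form of the lower semicontinuity assumption of [23]. Our results are as follows.

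1. If $J$ is linear with condition number at most $Q$, the method of [23] converges weakly whenever
$$0<\gamma<\Gamma(\theta)\left(1-\frac{Q-1}{2\sqrt Q}\,\frac{\mu}{\sqrt{1-\mu^2}}\right).\tag{1.3}$$
If $\theta>0$, equality is allowed in the upper bound (Theorem 3.7).
2. The bound is exact. For every larger $\gamma>0$, the method cycles on a smooth problem of this class in $\mathbb R^4$ (Theorem 5.4).
3. If $\mu$ and $\gamma$ are divided by a running sum of squared residuals, the method converges weakly for every admissible $J$, every $\theta\in[0,1)$ and all initial values $\gamma>0$, $\mu\in(0,1)$. The adjusted parameters have positive limits (Theorem 3.8).
4. For linear $J$, Lipschitz $F$ and strongly pseudomonotone $JF$, convergence is R-linear throughout (1.3) (Theorem 4.1).

The weak convergence theorems also cover quasimonotone $F\circ J^{-1}$ under Condition 1 below.

Several ingredients come from earlier work. VIs involving a second mapping go back to Noor [17]. Our Lyapunov function contains a Bregman distance [4], as in the analysis of mirror-prox [16], where the geometry is an input to the method. The treatment of weak cluster points adapts [15, 23, 24] and Opial's argument [18]. Dividing parameters by accumulated squares is the idea behind AdaGrad [11] and adaptive extragradient methods [1].

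Section 2 introduces admissible changes of variables. Section 3 proves weak convergence, and Section 4 proves the linear rate. Section 5 contains examples and the sharpness theorem, and Section 6 concludes.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence. The normal cone of a convex set $D$ at $y\in D$ is
$$N_D(y)=\{\nu\in H:\langle\nu,x-y\rangle\le0\ \ \forall x\in D\}.$$
For $y\in C$, we have $y=P_Cx$ exactly when $x-y\in N_C(y)$, and $y\in\mathrm{Sol}(C,F)$ exactly when $-Fy\in N_C(y)$.

**Definition 2.1** *On a set $D\subset H$, a mapping $G$ is called*

(1) *pseudomonotone if $\langle Gx,y-x\rangle\ge0$ implies $\langle Gy,y-x\rangle\ge0$;*

(2) *quasimonotone if $\langle Gx,y-x\rangle>0$ implies $\langle Gy,y-x\rangle\ge0$;*

(3) *$\kappa$-strongly pseudomonotone, with $\kappa>0$, if $\langle Gx,y-x\rangle\ge0$ implies $\langle Gy,y-x\rangle\ge\kappa\|y-x\|^2$.*

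*Each implication is required for all $x,y\in D$.*

**Definition 2.2** *A mapping $J:H\to H$ is admissible for $C$ if:*

(J1) *$J=\nabla\varphi$ for a differentiable function $\varphi$, and there are $0<m\le M$ with*
$$\langle Jx-Jy,x-y\rangle\ge m\|x-y\|^2,\qquad\|Jx-Jy\|\le M\|x-y\|,\quad\forall x,y\in H;$$

(J2) *$x_k\rightharpoonup x$ implies $Jx_k\rightharpoonup Jx$;*

(J3) *$J(C)$ is convex and $N_{J(C)}(Jy)=N_C(y)$ for every $y\in C$.*

By (J1), $I-(m/M^2)J$ is a contraction. Hence $J$ is a bijection with Lipschitz inverse, and $J(C)$ is closed.

A linear mapping $J=B$ is admissible exactly when it is self-adjoint, $mI\le B\le MI$ for some $0<m\le M$, and $BN_C(y)=N_C(y)$ for all $y\in C$. In this case $F\circ B^{-1}$ is pseudomonotone on $H$ exactly when $BF$ is. We write $\langle x,y\rangle_B=\langle Bx,y\rangle$ and $\|x\|_B^2=\langle Bx,x\rangle$.

**Example 2.3** The identity is admissible for every $C$. There are further admissible mappings in the following situations.

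(a) Let $C=H_0\times C_1\times\dots\times C_N$ in a product $H_0\times H_1\times\dots\times H_N$. Take $Jx=(B_0x_0,b_1x_1,\dots,b_Nx_N)$, where $b_i>0$ and $B_0$ is bounded, self-adjoint and strongly positive. Property (J3) holds because $N_C(y)=\{0\}\times\prod_iN_{C_i}(y_i)$.

(b) Let $C$ be a box in $\mathbb R^d$ or $\ell^2$, such as the nonnegative cone. Take $Jx=(j_i(x_i))_i$, where $j_i(0)=0$ and all difference quotients of all $j_i$ lie in $[m,M]$. Then $J(C)$ is a box, and (J2) and (J3) can be checked coordinatewise.

(c) Let $C\subset\mathbb R^d$ have interior points. Take $J=I+\nabla\psi$, where $\psi$ is of class $C^2$, has compact support in the interior of $C$, and satisfies $\sup\|\nabla^2\psi\|<1$. This bijection fixes every point outside the interior of $C$, which gives (J3).

**Lemma 2.4** ([8]; see also [23, Lemma 2.5]) *Let $x,h\in H$ and $e(\tau)=\|x-P_C(x-\tau h)\|$. On $(0,\infty)$, the function $e(\tau)$ is nondecreasing and $e(\tau)/\tau$ is nonincreasing.*

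**Lemma 2.5** (Minty's lemma; see [7]) *Let $D$ be closed and convex, $G:D\to H$ continuous, and $u^*\in D$. If $\langle Gu,u-u^*\rangle\ge0$ for all $u\in D$, then $u^*\in\mathrm{Sol}(D,G)$. The converse holds when $G$ is pseudomonotone.*

The next lemma is a form of the Kantorovich inequality [12].

**Lemma 2.6** *Let $B$ be self-adjoint with $mI\le B\le MI$, where $m>0$. Put $Q=M/m$ and $K=(Q-1)/(2\sqrt Q)$. If $\langle q,e\rangle=0$ and $\|e\|\le t\|q\|$, then*
$$|\langle Bq,e\rangle|\le Kt\langle Bq,q\rangle.$$

*Proof* We may assume $\|q\|=1$. Put $b=\langle Bq,q\rangle$. From $(MI-B)(B-mI)\ge0$ we get $\|Bq\|^2\le(M+m)b-Mm$. Therefore
$$\|Bq-bq\|^2\le(M-b)(b-m)\le\frac{(M-m)^2}{4Mm}b^2=K^2b^2.$$
The second inequality follows by maximizing the quadratic $(Mx-1)(1-mx)$ and setting $x=1/b$. Since $\langle Bq,e\rangle=\langle Bq-bq,e\rangle$, the claim follows. □

## 3 Weak Convergence Analysis

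We suppose that the following conditions hold for some admissible $J$.

**Condition 1** The set
$$S_J=\{x^*\in C:\langle Fy,Jy-Jx^*\rangle\ge0\ \ \forall y\in C\}$$
is nonempty and contains every zero of $F$ in $C$.

**Condition 2** The mapping $G=F\circ J^{-1}$ is quasimonotone on $H$. Moreover, $F$ is demiclosed at zero on $C$:
$$\{x_k\}\subset C,\quad x_k\rightharpoonup x,\quad Fx_k\to0\quad\Longrightarrow\quad Fx=0.\tag{3.1}$$

**Condition 3** The restriction of $F$ to each bounded set is uniformly continuous.

By (J3), $x\in\mathrm{Sol}(C,F)$ if and only if $Jx\in\mathrm{Sol}(J(C),G)$. Lemma 2.5 thus gives $S_J\subset\mathrm{Sol}(C,F)$, with equality when $G$ is pseudomonotone. So for pseudomonotone $G$, Condition 1 says only that (1.1) is solvable. In particular, the hypotheses of [23] imply Conditions 1–3 with $J=I$.

**Algorithm 3.1**

**Initialization:** *Choose $\rho>0$, $l,\mu\in(0,1)$, $\gamma>0$, $\theta\in[0,1)$, $\sigma\ge0$ and $s_0,s_1\in H$. Put $\beta_1=1$.*

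**Iterative Steps:** *For $n=1,2,\dots$, do the following.*

**Step 1** *Put $\mu_n=\mu/\beta_n$, $\gamma_n=\gamma/\beta_n$ and $w_n=s_n+\theta(s_n-s_{n-1})$. Let $\tau_n$ be the first of $\rho,\rho l,\rho l^2,\dots$ for which $y_n=P_C(w_n-\tau_nFw_n)$ satisfies*
$$\tau_n\|Fw_n-Fy_n\|\le\mu_n\|w_n-y_n\|.\tag{3.2}$$

**Step 2** *Put $d_n=w_n-y_n-\tau_n(Fw_n-Fy_n)$ and $\eta_n=\langle w_n-y_n,d_n\rangle/\|d_n\|^2$, with $\eta_n=1$ if $d_n=0$. Update*
$$s_{n+1}=w_n-\gamma_n\eta_nd_n,\qquad\beta_{n+1}=\beta_n+\sigma\|w_n-y_n\|^2.$$

**Remark 3.2** For $\sigma=0$ this is the iteration of [23]. The line search displayed there has a square on its right side, but the proofs use (3.2). If $w_n=y_n$, then $w_n$ solves (1.1) and one may stop. The analysis also allows the iteration to continue.

**Lemma 3.3** *The search in Step 1 ends after finitely many trials.*

*Proof* Write $w=w_n$ and $y(\tau)=P_C(w-\tau Fw)$. If $y(\rho)=w$, the first trial succeeds. Otherwise, note that $y(\tau)\to P_Cw$ as $\tau\to0$.

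If $w\in C$, then $\|Fw-Fy(\tau)\|\to0$, while Lemma 2.4 gives $\|w-y(\tau)\|/\tau\ge\|w-y(\rho)\|/\rho>0$. If $w\notin C$, then $\tau\|Fw-Fy(\tau)\|\to0$, while $\|w-y(\tau)\|\ge\mathrm{dist}(w,C)>0$. In both cases (3.2) holds for small $\tau$. □

We use the notation
$$a=\frac1{1-\theta},\qquad t=\frac{\mu}{\sqrt{1-\mu^2}},\qquad t_n=\frac{\mu_n}{\sqrt{1-\mu_n^2}},$$
$$r_n=w_n-y_n,\quad q_n=\eta_nd_n,\quad g_n=\gamma_nq_n,\quad v_n=s_n-s_{n-1},\quad z_n=s_n+a\theta v_n.$$
Direct substitution gives
$$v_{n+1}=\theta v_n-g_n,\qquad z_{n+1}=z_n-ag_n,\qquad z_n-w_n=a\theta^2v_n.\tag{3.3}$$

**Lemma 3.4** *Let $J$ be admissible. For every $n$ we have $\eta_n\ge1/2$ and*
$$\langle q_n,r_n-q_n\rangle=0,\quad\|r_n-q_n\|\le t_n\|q_n\|,\quad\sqrt{1-\mu^2}\,\|r_n\|\le\|q_n\|\le\|r_n\|.\tag{3.4}$$
*Furthermore,*
$$\langle d_n,Jy_n-Jx\rangle\ge\tau_n\langle Fy_n,Jy_n-Jx\rangle,\quad\forall x\in C.\tag{3.5}$$
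*In particular,*
$$\langle q_n,Jy_n-Jx^*\rangle\ge0,\quad\forall x^*\in S_J.\tag{3.6}$$

*Proof* Inequality (3.2) says that $\|r_n-d_n\|\le\mu_n\|r_n\|$. If $d_n=0$, then $r_n=0$ and (3.4) is trivial.

Let $d_n\ne0$. The identity
$$2\langle r_n,d_n\rangle-\|d_n\|^2=\|r_n\|^2-\|r_n-d_n\|^2\ge0$$
gives $\eta_n\ge1/2$. The vector $q_n$ is the orthogonal projection of $r_n$ onto $\mathbb Rd_n$. Hence
$$\|r_n-q_n\|\le\mu_n\|r_n\|,\qquad\|r_n\|^2=\|q_n\|^2+\|r_n-q_n\|^2,$$
and (3.4) follows.

Finally, $d_n-\tau_nFy_n=w_n-\tau_nFw_n-y_n$ belongs to $N_C(y_n)=N_{J(C)}(Jy_n)$. This is (3.5), and (3.6) follows because $\eta_n>0$. □

For $x^*\in S_J$, define the Bregman distance
$$\Phi_{x^*}(x)=\varphi(x)-\varphi(x^*)-\langle Jx^*,x-x^*\rangle\ge\frac m2\|x-x^*\|^2.$$

**Lemma 3.5** *Let Conditions 1–3 hold. Suppose that $\inf_n\mu_n>0$, $r_n\to0$, $v_n\to0$, and $\{\Phi_{x^*}(z_n)\}$ converges for each $x^*\in S_J$. Then $\{s_n\}$ converges weakly to a point of $S_J$.*

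*Proof* The sequence $\{z_n\}$ is bounded. Each of $s_n,w_n,y_n$ differs from $z_n$ by a vector tending to zero.

We first show that
$$d_n/\tau_n\to0.\tag{3.7}$$
As $\|d_n\|\le2\|r_n\|$, it suffices to treat $r_n/\tau_n$. The indices with $\tau_n=\rho$ need no argument. For the others, let $\tilde y_n=P_C(w_n-l^{-1}\tau_nFw_n)$. Lemma 2.4 gives
$$\|r_n\|\le\|w_n-\tilde y_n\|\le\|r_n\|/l.$$
The trial $\tau_n/l$ was rejected, so
$$\frac{\|r_n\|}{\tau_n}\le\frac{\|Fw_n-F\tilde y_n\|}{l\mu_n}.$$
The right side tends to zero by Condition 3. This proves (3.7).

Next let $s_{n_k}\rightharpoonup z$. Then $y_{n_k}\rightharpoonup z$, so $z\in C$. If $Fz=0$, then $z\in S_J$ by Condition 1. Otherwise (3.1) gives $\liminf_k\|Fy_{n_k}\|>0$. Fix $x\in C$ and put, for large $k$,
$$\epsilon_k=\frac{\|d_{n_k}\|}{\tau_{n_k}}\|Jy_{n_k}-Jx\|+\frac1k,\qquad u_k=Jx+\epsilon_k\frac{Fy_{n_k}}{\|Fy_{n_k}\|^2}.$$
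By (3.7), $\epsilon_k\to0$ and $u_k\to Jx$. By (3.5),
$$\langle G(Jy_{n_k}),u_k-Jy_{n_k}\rangle=\epsilon_k-\langle Fy_{n_k},Jy_{n_k}-Jx\rangle>0.$$
Quasimonotonicity yields $\langle Gu_k,u_k-Jy_{n_k}\rangle\ge0$. Here $Gu_k\to Fx$ by continuity, and $Jy_{n_k}\rightharpoonup Jz$ by (J2). Thus $\langle Fx,Jx-Jz\rangle\ge0$. Since $x$ was arbitrary, $z\in S_J$.

Finally, let $z,z'$ be two weak cluster points. Both lie in $S_J$, so $\Phi_z(z_n)-\Phi_{z'}(z_n)$ converges. Up to a constant, this difference equals $\langle Jz'-Jz,z_n\rangle$. Passing to the two subsequences gives $\langle Jz'-Jz,z'-z\rangle=0$, and $z=z'$ by (J1). □

**Lemma 3.6** *Let $\sigma=0$, and let $J=B$ be linear and admissible. Put $\zeta=1-Kt$, with $K$ as in Lemma 2.6. For $x^*\in S_B$, define*
$$V_n=\|z_n-x^*\|_B^2+a^2\theta^2\|v_n\|_B^2.$$
*Then*
$$\begin{aligned}V_{n+1}\le V_n&-2a\Big(\frac\zeta\gamma-\frac1{\Gamma(\theta)}\Big)\|g_n\|_B^2-a^3\theta^2(1+\theta)\|v_{n+1}-v_n\|_B^2\\&-2a\langle g_n,y_n-x^*\rangle_B.\end{aligned}\tag{3.8}$$

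*Proof* From (3.3),
$$\begin{aligned}\|z_{n+1}-x^*\|_B^2-\|z_n-x^*\|_B^2&=-2a\langle g_n,w_n-x^*\rangle_B-2a^2\theta^2\langle g_n,v_n\rangle_B+a^2\|g_n\|_B^2,\\ \|v_{n+1}\|_B^2-\|v_n\|_B^2&=-(1-\theta^2)\|v_n\|_B^2-2\theta\langle g_n,v_n\rangle_B+\|g_n\|_B^2,\\ (1-\theta)\|v_n\|_B^2+2\langle g_n,v_n\rangle_B&=a\big(\|v_{n+1}-v_n\|_B^2-\|g_n\|_B^2\big).\end{aligned}$$
Add $a^2\theta^2$ times the second identity to the first, and apply the third. The coefficient of $\|g_n\|_B^2$ becomes
$$a^2(1+\theta^2)+a^3\theta^2(1+\theta)=a^3(1-\theta+2\theta^2)=\frac{2a}{\Gamma(\theta)}.$$
Consequently,
$$V_{n+1}-V_n=-2a\langle g_n,w_n-x^*\rangle_B+\frac{2a}{\Gamma(\theta)}\|g_n\|_B^2-a^3\theta^2(1+\theta)\|v_{n+1}-v_n\|_B^2.\tag{3.9}$$
By (3.4) and Lemma 2.6,
$$\langle q_n,r_n\rangle_B=\|q_n\|_B^2+\langle Bq_n,r_n-q_n\rangle\ge\zeta\|q_n\|_B^2.$$
Since $g_n=\gamma q_n$, this gives
$$\langle g_n,w_n-x^*\rangle_B\ge\frac\zeta\gamma\|g_n\|_B^2+\langle g_n,y_n-x^*\rangle_B.$$
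Inserting this in (3.9) proves (3.8). □

**Theorem 3.7** *Let Conditions 1–3 hold for a linear admissible $J=B$, and put $Q=M/m$. Let $\sigma=0$ and*
$$0<\gamma\le\Gamma(\theta)\left(1-\frac{Q-1}{2\sqrt Q}\,\frac{\mu}{\sqrt{1-\mu^2}}\right),\tag{3.10}$$
*with strict inequality if $\theta=0$. Then the sequence $\{s_n\}$ of Algorithm 3.1 converges weakly to a solution of (1.1).*

*Proof* Fix $x^*\in S_B$. By (3.6) and (3.10), the three terms subtracted in (3.8) are nonnegative. Hence $\{V_n\}$ converges and each of these terms tends to zero. Moreover,
$$\|s_n-x^*\|_B\le\|z_n-x^*\|_B+a\theta\|v_n\|_B\le\sqrt{2V_n},\tag{3.11}$$
so $\{s_n\}$ is bounded.

If (3.10) is strict, then $g_n\to0$. The recursion $v_{n+1}=\theta v_n-g_n$ then gives $v_n\to0$.

If equality holds, then $\theta>0$, and so $v_{n+1}-v_n\to0$. For each fixed $N$ it follows that
$$Nv_n-(s_{n+N}-s_n)=\sum_{j=1}^N(v_n-v_{n+j})\to0.$$
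Thus $\limsup_n\|v_n\|\le2\sup_n\|s_n\|/N$. Letting $N\to\infty$ gives $v_n\to0$, and then $g_n\to0$ by (3.3).

In both cases $r_n\to0$ by (3.4). Also $\Phi_{x^*}(z_n)=\frac12\|z_n-x^*\|_B^2$ converges, because $V_n$ converges and $v_n\to0$. Lemma 3.5 finishes the proof. □

The next theorem allows nonlinear $J$. When $\sigma>0$, it needs no bound on $M/m$.

**Theorem 3.8** *Let Conditions 1–3 hold for some admissible $J$, and let $\theta\in[0,1)$, $\gamma>0$, $\mu\in(0,1)$. Suppose that either*

(i) *$\sigma>0$; or*

(ii) *$\sigma=0$ and $t+2a^3\gamma<m/M$.*

*Then $\sum_n\|w_n-y_n\|^2<\infty$, the parameters $\mu_n$ and $\gamma_n$ have positive limits, and $\{s_n\}$ converges weakly to a solution of (1.1).*

*Proof* Fix $x^*\in S_J$ and write $\Phi=\Phi_{x^*}$. Its gradient $J-Jx^*$ is $M$-Lipschitz, so (3.3) gives
$$\Phi(z_{n+1})\le\Phi(z_n)-a\gamma_n\langle q_n,Jz_n-Jx^*\rangle+\frac{Ma^2}2\|g_n\|^2.\tag{3.12}$$
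By (3.3) and (3.4),
$$\|z_n-(y_n+q_n)\|\le\|z_n-w_n\|+\|r_n-q_n\|\le a\|v_n\|+t_n\|q_n\|.$$
Using (3.6) and then (J1), we obtain
$$\begin{aligned}\langle q_n,Jz_n-Jx^*\rangle&\ge\langle q_n,J(y_n+q_n)-Jy_n\rangle+\langle q_n,Jz_n-J(y_n+q_n)\rangle\\&\ge(m-Mt_n)\|q_n\|^2-Ma\|q_n\|\|v_n\|.\end{aligned}$$
Insert this in (3.12) and use $2\|g_n\|\|v_n\|\le\|g_n\|^2+\|v_n\|^2$. This yields
$$\Phi(z_{n+1})\le\Phi(z_n)-a\gamma_n(m-Mt_n)\|q_n\|^2+\frac{Ma^2}2\|v_n\|^2+Ma^2\|g_n\|^2.$$
Since $v_{n+1}=\theta v_n+(1-\theta)(-ag_n)$, convexity gives
$$\|v_{n+1}\|^2\le\theta\|v_n\|^2+a\|g_n\|^2.$$
Put $U_n=\Phi(z_n)+\frac12Ma^3\|v_n\|^2\ge0$. The last two inequalities, together with $a^2+a^4/2\le2a^4$, show that
$$U_{n+1}\le U_n-a\gamma_n\big(m-Mt_n-2Ma^3\gamma_n\big)\|q_n\|^2.\tag{3.13}$$

We claim that $\sum_n\|r_n\|^2<\infty$. In case (ii), the coefficient of $\|q_n\|^2$ in (3.13) is a negative constant, and the claim follows from (3.4).

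In case (i), suppose that the claim fails. Then $\beta_n\to\infty$, so $t_n\to0$ and $\gamma_n\to0$. The parenthesis in (3.13) is eventually at least $m/2$. Hence $\sum_n\gamma_n\|q_n\|^2<\infty$, and (3.4) gives $\sum_n\|r_n\|^2/\beta_n<\infty$. But
$$\log\beta_{n+1}-\log\beta_n\le\sigma\|r_n\|^2/\beta_n,$$
so $\{\beta_n\}$ is bounded. This contradiction proves the claim.

In both cases $\{\beta_n\}$ is nondecreasing and bounded, so $\mu_n$ and $\gamma_n$ have positive limits. Also $r_n\to0$ and $g_n\to0$, whence $v_n\to0$. Since $t_n\le t$ and $\gamma_n\le\gamma$, inequality (3.13) gives $U_{n+1}\le U_n+c\|r_n\|^2$ for a constant $c>0$. The sequence $U_n+c\sum_{k\ge n}\|r_k\|^2$ is therefore nonincreasing and nonnegative. Thus $\{U_n\}$ converges, and so does $\{\Phi(z_n)\}$. Lemma 3.5 now applies. □

**Remark 3.9** With $B=I$, Theorem 3.7 contains [23, Theorem 3.7] and adds the endpoint $\gamma=\Gamma(\theta)$ for $\theta>0$. For $B\ne I$ it cannot be deduced from [23] by renorming $H$, because renorming changes both (3.2) and $\eta_n$. Theorem 5.4 shows that the factor $\zeta$ is exactly the cost of using the original inner product.

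## 4 Convergence Rate

For linear changes of variables, the linear rate requires no restriction on the parameters beyond (1.3). In particular, for $B=I$ it holds for all $\gamma<\Gamma(\theta)$, without the separate condition on $\theta$ in [23, Theorem 4.1].

**Theorem 4.1** *Let $F$ be $L$-Lipschitz continuous on $H$, and let $x^*\in\mathrm{Sol}(C,F)$. Suppose that $BF$ is $\kappa$-strongly pseudomonotone on $C$ for a linear admissible $B$. If $\sigma=0$ and (1.3) holds with $Q=M/m$, then there are $c>0$ and $\varrho\in(0,1)$ such that*
$$\|s_n-x^*\|\le c\varrho^n,\quad\forall n\ge1.$$

*Proof* By (J3), $\langle BFx^*,y-x^*\rangle\ge0$ for all $y\in C$. Hence
$$\langle BFy,y-x^*\rangle\ge\kappa\|y-x^*\|^2,\quad\forall y\in C,$$
and $x^*\in S_B$. Every trial $\tau\le\mu/L$ satisfies (3.2), so $\tau_n\ge\tau_0:=\min\{\rho,l\mu/L\}$. From (3.5) and $\eta_n\ge1/2$ we get
$$\langle g_n,y_n-x^*\rangle_B\ge\frac{\gamma\tau_0\kappa}2\|y_n-x^*\|^2.$$
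Put
$$W_n=\|y_n-x^*\|^2+\|g_n\|^2+\theta^2\|v_{n+1}-v_n\|^2.$$
Lemma 3.6 and (1.3) give $V_{n+1}\le V_n-c_1W_n$ for a constant $c_1>0$.

On the other hand, (3.3) and (3.4) show that
$$z_n-x^*=(y_n-x^*)+r_n+a\theta^2v_n,$$
$$\|r_n\|\le\frac{\|g_n\|}{\gamma\sqrt{1-\mu^2}},\qquad\theta\|v_n\|\le a\big(\theta\|v_{n+1}-v_n\|+\|g_n\|\big).$$
Thus $V_n\le c_2W_n$ for a constant $c_2$, which we may take larger than $c_1$. It follows that $V_{n+1}\le(1-c_1/c_2)V_n$, and (3.11) completes the proof. □

## 5 Illustrations and Sharpness

The first example lies outside the generalized monotonicity hypotheses of the convergence results recalled in Section 1.

**Example 5.1** Let $C=H=\mathbb R^2$ and
$$F(x)=f(x)\,(4x_2,-x_1),\qquad f(x)=\sqrt{|x_1|}+\sqrt{|x_2|}.$$
This mapping is continuous but not Lipschitz near $(0,1)$, and $\mathrm{Sol}(C,F)=\{0\}$. At $x=(\epsilon,-\epsilon)$ with $\epsilon>0$,
$$\langle Fx,x\rangle=-6\epsilon^{5/2},\qquad\|Fx\|^2=68\epsilon^3.$$
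Letting $\epsilon\to0$ shows that there is no Minty solution, and no weak Minty solution for any constant. Since $F$ is odd, the pair $x,-x$ also violates quasimonotonicity.

For $B=\mathrm{diag}(1,4)$, however, $BF(x)=4f(x)(x_2,-x_1)$. This is pseudomonotone, because $x\mapsto(x_2,-x_1)$ is skew and $f>0$ away from the origin. Conditions 1–3 hold with $Q=4$. For instance, when $\mu=3/5$ and $\theta=1/5$, Theorem 3.7 gives convergence of the unchanged method for all $\gamma\in(0,7/11]$.

**Example 5.2** Let $C=H=\mathbb R^2$, $j(s)=2s+|s|$ and $F(x)=(x_2,-j(x_1))$. For $Jx=(j(x_1),x_2)$, the mapping $F\circ J^{-1}$ is linear and skew, so Theorem 3.8 applies.

No linear change of variables works here. For a positive definite symmetric matrix $B=(b_{ik})$, Condition 1 would require
$$(b_{11}x_1+b_{12}x_2)x_2-(b_{12}x_1+b_{22}x_2)j(x_1)\ge0,\quad\forall x.$$
Taking $x_1=0$ and then $x_2=0$ gives $b_{12}=0$. Varying the sign of $x_2$ then forces $b_{22}j(x_1)=b_{11}x_1$ for all $x_1$, which is impossible.

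**Example 5.3** The requirement that $J$ be a gradient cannot be dropped. Regard $C=H=\mathbb C$ as a real space, and let $Jx=(1+i)x$ and $Gu=iu$. Then $G$ is monotone, and $J$ has all the other properties in Definition 2.2. We have $Fx=cx$ with $c=i-1$. For $\theta=0$,
$$s_{n+1}=\big(1-\gamma_n\eta_n\tau_nc(1-\tau_nc)\big)s_n,\qquad\mathrm{Re}\,\big(c(1-\tau_nc)\big)=-1.$$
If $s_1\ne0$, the distance to the unique solution $0$ increases at every step, for every $\sigma\ge0$.

We now show that the bound in Theorems 3.7 and 4.1 is the best possible.

**Theorem 5.4** *Fix $Q\ge1$, $\theta\in[0,1)$, $\mu,l\in(0,1)$, $\rho>0$ and $\sigma=0$. Let $\gamma>0$ exceed the right side of (3.10). On $C=H=\mathbb R^4$, there are a self-adjoint $B$ with $I\le B\le QI$ and a Lipschitz mapping $F$ of class $C^\infty$ such that:*

(i) *$BF$ is strongly pseudomonotone and $\mathrm{Sol}(C,F)=\{0\}$;*

(ii) *for suitable $s_0,s_1$, Algorithm 3.1 generates a nonconstant periodic sequence.*

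*Proof* Identify $\mathbb R^4$ with $\mathbb C^2$. Let $(\cdot,\cdot)$ be the standard Hermitian product, linear in its first argument, so that $\langle\cdot,\cdot\rangle=\mathrm{Re}(\cdot,\cdot)$. Put $B=\mathrm{diag}(1,Q)$ and $(x,x')_B=(Bx,x')$. Let $K=(Q-1)/(2\sqrt Q)$ and
$$w=\frac{(\sqrt Q,\,1)^T}{\sqrt{2Q}},\qquad h=\frac{(1,\,-\sqrt Q)^T}{\sqrt{2Q}}.$$
Then
$$(h,w)=0,\qquad\|h\|=\|w\|,\qquad(w,w)_B=1,\qquad(h,w)_B=-K.$$

*Step 1: choice of parameters.* Put $p=\gamma/\Gamma(\theta)$. By hypothesis, $p>\max\{0,1-Kt\}$. We can therefore choose $\alpha\in(0,t)$ such that
$$0<\xi:=1-K\alpha<p.$$
Put $\epsilon_0=\sqrt{t^2-\alpha^2}$. For real $\epsilon$ with $|\epsilon|\le\epsilon_0$, define
$$x_\epsilon=(1+i\epsilon)w+\alpha h,\qquad X_\epsilon=\|x_\epsilon\|_B^2.$$
Then $(x_\epsilon,w)_B=\xi+i\epsilon$. The vectors $x_0$ and $w$ are linearly independent over $\mathbb C$, so the Cauchy–Schwarz inequality gives $X_0>\xi^2$.

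For a large integer $N$, put
$$\omega=\frac{2\pi}N,\qquad\lambda=e^{-i\omega},\qquad\chi=1+\theta-\frac\theta\lambda,\qquad\delta=\frac1\gamma\Big(1-\frac\lambda\chi\Big).$$
We have $\chi-\lambda=(1+\theta)(1-\cos\omega)+i(1-\theta)\sin\omega$ and $1/\chi=1+i\theta\omega+O(\omega^2)$. Hence
$$\gamma\delta=i(1-\theta)\omega+\tfrac12(1-\theta+2\theta^2)\omega^2+O(\omega^3).$$
Thus $\delta\ne0$ for large $N$. As $N\to\infty$, we have $\delta\to0$ and $\mathrm{Re}\,\delta/|\delta|^2\to p$.

Consider
$$b(\epsilon)=\frac{1-2\xi\bar\delta}{\xi+i\epsilon-\bar\delta X_\epsilon}.\tag{5.1}$$
As $N\to\infty$, this function tends to $1/(\xi+i\epsilon)$ uniformly on $[-\epsilon_0,\epsilon_0]$. The imaginary part of the limit vanishes only at $0$, where it changes sign. For large $N$, the intermediate value theorem gives $\epsilon=\epsilon_N$ for which $b=b(\epsilon)$ is real. Necessarily $\epsilon_N\to0$, so $b\to1/\xi$ and $bX_\epsilon\to X_0/\xi>\xi$. Fix $N$ so large that
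$$b>0,\qquad bX_\epsilon>\xi,\qquad\mathrm{Re}\,\delta>\xi|\delta|^2.\tag{5.2}$$

*Step 2: construction of the mapping.* Put $r=\delta x_\epsilon$ and $y=w-r$. These vectors form a complex basis of $\mathbb C^2$. Define a complex-linear mapping $A$ by
$$Ay=\delta w,\qquad Ar=br-\delta w.$$
Then $Aw=br$. Using $(r,w)_B=\delta(\xi+i\epsilon)$ and $(r,r)_B=|\delta|^2X_\epsilon$, we find
$$\begin{aligned}\mathrm{Re}(Ay,y)_B&=\mathrm{Re}\,\delta-\xi|\delta|^2>0,\\ \mathrm{Re}(Ar,r)_B&=|\delta|^2(bX_\epsilon-\xi)>0,\\ (Ar,y)_B+\overline{(Ay,r)_B}&=\delta\big[b(\xi+i\epsilon-\bar\delta X_\epsilon)-1+2\xi\bar\delta\big]=0,\end{aligned}$$
by (5.1) and (5.2). For $x=c_1y+c_2r$ with $c_1,c_2\in\mathbb C$, it follows that
$$\langle BAx,x\rangle=|c_1|^2\,\mathrm{Re}(Ay,y)_B+|c_2|^2\,\mathrm{Re}(Ar,r)_B.$$
Hence $BA$ is strongly monotone.

The circles $\{cw:|c|=1\}$ and $\{cy:|c|=1\}$ are disjoint. Choose a smooth positive function $f$ that equals $1/b$ on the first circle, and equals $1$ on the second circle and outside a compact set. Put
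$$Fx=\rho^{-1}f(x)Ax.$$
This mapping is smooth and agrees with a linear mapping outside a compact set, so it is Lipschitz. Its only zero is $0$. Since $\inf f>0$ and $BA$ is strongly monotone, $BF$ is strongly pseudomonotone. This proves (i).

*Step 3: the orbit.* Let $s_0=w/\chi$ and $s_1=\lambda w/\chi$. We show by induction that $s_n=\lambda^nw/\chi$.

If this holds at $n-1$ and $n$, then $w_n=\lambda^nw$ and $\rho Fw_n=\lambda^nr$. The first trial point is $\lambda^ny$, and $\rho F(\lambda^ny)=\lambda^n\delta w$. The trial is accepted, because
$$\frac{\|r-\delta w\|^2}{\|r\|^2}=\frac{\epsilon^2+\alpha^2}{1+\epsilon^2+\alpha^2}\le\frac{t^2}{1+t^2}=\mu^2.$$
Therefore $d_n=\lambda^n\delta w$ and
$$\eta_n=\frac{\mathrm{Re}(r,\delta w)}{\|\delta w\|^2}=1.$$
Finally,
$$s_{n+1}=\lambda^n(1-\gamma\delta)w=\lambda^{n+1}w/\chi.$$
The sequence is nonconstant and has period $N$, which proves (ii). □

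## 6 Conclusions

The inertial projection and contraction method converges weakly when pseudomonotonicity holds only after an unknown admissible change of variables, provided the problem is solvable and the mapping is uniformly continuous on bounded sets and demiclosed at zero. For linear changes with condition number at most $Q$ and for $\theta\in(0,1)$, inequality (3.10) is necessary and sufficient for the unchanged method to converge on the whole class. With $\sigma>0$, Algorithm 3.1 covers all admissible changes, linear or not, without a bound on their condition number.

Two cases are not settled here: equality in (3.10) when $\theta=0$, and the exact range of fixed parameters for nonlinear changes of variables.
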